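# Anderson Acceleration on Active Manifolds: A Sharp Superlinear Order under Bounded Coefficients and Sufficient Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Bai, Wang and Wang proved that Anderson-accelerated proximal algorithms converge locally R-linearly if they identify an active manifold, the iteration mapping is a contraction, and the mixing coefficients stay bounded. We determine how far this rate can be improved under the same hypotheses when the memory $m$ is at least the dimension $d$ of the active manifold. For $d\ge2$ and $m\ge\max\{d,4\}$, the worst-case R-order of convergence is exactly $2^{1/(m+d+1)}$, and this guarantee does not depend on the ambient dimension. The order is attained by the proximal gradient algorithm on a strongly convex, non-degenerate problem whose smooth part and active manifold are $\mathcal C^\infty$. The example works for every prescribed contraction constant and from points arbitrarily close to the solution. For all $m\ge d\ge1$ we prove the slightly smaller order $2^{1/(m+d+3/2)}$.

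## 1 Introduction

Consider a nonsmooth optimization problem
$$\min_{x\in\mathbb R^n}F(x) \tag{1.1}$$
and an algorithm for it that takes the form $x^{k+1}=H(x^k)$. The main example is the proximal gradient algorithm (PGA) for $F=f+g$, where
$$H(x)=\operatorname{prox}_{\beta g}(x-\beta\nabla f(x)). \tag{1.2}$$
Other examples are the proximal point (PPA), proximal linear (PLA) and proximal coordinate descent (PCD) algorithms. Anderson acceleration [1] with memory $m$ replaces $H(x^k)$ by an affine combination of the last $m+1$ values of $H$, with weights that minimize the combined residual.

For smooth contractions, Toth and Kelley [14] proved local R-linear convergence under the assumption that the weights remain bounded. Special nonsmooth mappings are treated in [2, 3, 9]. Li, Bai, Wang and Wang [8] gave a common explanation for a large class of algorithms. Near a non-degenerate solution, the algorithm identifies an active manifold $\mathcal M$. This makes $H$ smooth, and the R-linear rate follows. Several of their experiments end with a phase that looks faster than linear. Their analysis does not use the dimension of $\mathcal M$, which can be small even when $n$ is large, so it is natural to ask what rate their hypotheses really imply.

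The superlinear results known to us use a long history or control the linear independence of the stored vectors. With full memory on linear problems, the method is essentially GMRES [15]. The sequential secant method in $\mathbb R^n$ has R-order at least the positive root of $t^{n+1}=t^n+1$ if its points stay uniformly in general position [11]. Rohwedder and Schneider [13] discuss superlinear convergence under an independence condition, and Chupin et al. [4] obtain it for restarted and adaptive-depth variants.

For a fixed sliding window, Lerman and Zhang [6] characterize when the linear rate on an affine contraction is better than its contraction constant. On the negative side, they give divergent runs with uncontrolled weights, and Quartz, Liu and De Sterck [12] give smooth contractions on which global convergence fails. These results do not determine the order of convergent runs with bounded weights.

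**Contributions.** Let $d=\dim\mathcal M$. Under the hypotheses of [8] for PPA, PGA, PLA and PCD, including contractivity and bounded weights, we prove superlinear convergence whenever $m\ge d$ (Theorem 3.3). No independence of the residuals is assumed.

For all $m\ge d\ge2$, we then construct a proximal gradient example in which the error is squared only once every $m+d+1$ iterations (Theorem 4.4). The two results match when also $m\ge4$. In that range, each additional unit of memory makes the worst case strictly slower. The worst case also needs a curved manifold, since affine manifolds give a strictly larger order. Table 1 summarizes the results.

| Setting | Guarantee | Order of our example |
|---|---|---|
| any $m$ and $d$ | R-linear [8] | |
| $m\ge d\ge1$ | order $2^{1/(m+d+3/2)}$ | $2^{1/(m+d+1)}$ if $d\ge2$ |
| $m\ge\max\{d,4\}$, $d\ge2$ | order $2^{1/(m+d+1)}$ | $2^{1/(m+d+1)}$ |
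| $m\ge d\ge1$, $H$ maps into an affine $\mathcal M$ | order $2^{1/(m+d+1/2)}$ | |

*Table 1: Local rates for contractive iteration mappings and bounded weights.*

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{aff}$ for the affine hull. The letter $C$ denotes a constant that is independent of the iteration index and may change from line to line. The *R-order* of a sequence $x^k\to x^*$ is
$$\liminf_{k\to\infty}\Big(\log\frac1{\|x^k-x^*\|}\Big)^{1/k},$$
with $\log(1/0)=\infty$. Thus order $2^{1/p}$ corresponds to doubling the number of correct digits every $p$ iterations.

### 2.1 Anderson acceleration

**Algorithm 1.** Given $x^0$ and $m\ge1$, repeat for $k=0,1,\dots$:

1. Put $r^k=H(x^k)-x^k$, and let the *window* be $I_k=\{\max(0,k-m),\dots,k\}$.
2. Choose $(\alpha^k_i)_{i\in I_k}$ to minimize $\|\sum_{i\in I_k}\alpha_ir^i\|$ subject to $\sum_{i\in I_k}\alpha_i=1$.
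3. Put $x^{k+1}=\sum_{i\in I_k}\alpha^k_iH(x^i)$.

Any minimizer is allowed in Step 2. The vector $\bar r^k=\sum_i\alpha_i^kr^i$ is the point of least norm in $\operatorname{aff}\{r^i:i\in I_k\}$.

**Assumption 2.1.**

(i) Near its fixed point $x^*$, the mapping $H$ has Lipschitz constant $\gamma<1$ and a Lipschitz continuous Jacobian.

(ii) There is $M_\alpha$ such that $\sum_i|\alpha_i^k|\le M_\alpha$ for all $k$.

Under this assumption $x^k\to x^*$ whenever $x^0$ is close enough to $x^*$ [14, Theorem 2.3]. Near $x^*$ we have
$$(1-\gamma)\|x^k-x^*\|\le\|r^k\|\le(1+\gamma)\|x^k-x^*\|.$$
Set
$$J=\nabla H(x^*),\qquad \nu_j=\sum_{i=j}^{j+m}|\alpha_i^{j+m}|\,\|r^i\|^2 .$$
The number $\nu_j$ measures the nonlinear error of the window whose oldest index is $j$. The first estimate below is the usual residual expansion; compare [5, 14].

**Lemma 2.2.** Let Assumption 2.1 hold and $x^k\to x^*$. For all large $j$,
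$$\|r^{j+m+1}-J\bar r^{j+m}\|\le C\nu_j, \tag{2.1}$$
$$|\alpha_j^{j+m}|\,\|r^j\|\le C\max_{j<i\le j+m}\|r^i\|. \tag{2.2}$$

*Proof.* Take $x^*=0$ and $k=j+m$. Write $H(x)=Jx+Q(x)$ with $\|Q(x)\|\le C\|x\|^2$. From $x^{k+1}=\sum_i\alpha_i^k(x^i+r^i)$ and $(J-I)x^i=r^i-Q(x^i)$ we get
$$r^{k+1}=J\bar r^k+Q(x^{k+1})-\sum_i\alpha^k_iQ(x^i).$$
By the Cauchy–Schwarz inequality, $\|x^{k+1}\|^2\le M_\alpha\sum_i|\alpha_i^k|\|x^i\|^2$. This proves (2.1). For (2.2), use $\alpha_j^kr^j=\bar r^k-\sum_{i>j}\alpha_i^kr^i$ and $\|\bar r^k\|\le\|r^k\|$. ∎

### 2.2 Active manifolds

A convex function $g$ admits the active manifold $\mathcal M$ at $x^*$ if three conditions hold [7]: the restriction $g|_{\mathcal M}$ is smooth, the affine hull of $\partial g(x^*)$ is parallel to the normal space of $\mathcal M$, and $\partial g$ is continuous along $\mathcal M$. A critical point is *non-degenerate* if $0\in\operatorname{rint}\partial F(x^*)$.

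We use the following results of [8, Sections 3 and 4]. Suppose that $x^*$ is non-degenerate, the active manifold is $\mathcal C^3$, the smooth term is $\mathcal C^4$, and the step size is in the range specified there. For (1.2) with convex $g$ and $L_f$-Lipschitz $\nabla f$, this range is $0<\beta<1/L_f$.

- For PPA, PGA and PCD, the mapping $H$ is $\mathcal C^2$ near $x^*$ and takes its values in $\mathcal M$.
- For PLA, where $F=f\circ h+g$, suppose that the active manifolds $\mathcal F$ of $f$ and $\mathcal G$ of $g$ define a composite active manifold $\mathcal M=\mathcal G\cap h^{-1}(\mathcal F)$ in the sense of [8]. This includes transversality. Then $H$ is $\mathcal C^2$ near $x^*$, with $H(x)\in\mathcal G$ and $h(x)+\nabla h(x)(H(x)-x)\in\mathcal F$.

We call these four cases the *identification setting*.

**Lemma 2.3.** In the identification setting, $\operatorname{rank}J\le\dim\mathcal M$.

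*Proof.* If $H$ takes its values in $\mathcal M$, the range of $J$ lies in the tangent space $T_{\mathcal M}(x^*)$. For PLA, differentiating the two inclusions at $x^*$ gives $Jv\in T_{\mathcal G}(x^*)$ and $\nabla h(x^*)Jv\in T_{\mathcal F}(h(x^*))$ for every $v$. By transversality, these conditions say that $Jv\in T_{\mathcal M}(x^*)$. ∎

## 3 Superlinear convergence of Anderson-accelerated algorithms

Up to the nonlinear error, each new residual is shorter by a fixed factor than every affine combination of the stored ones. The next lemma shows that this property can replace an independence assumption.

**Lemma 3.1.** Let $\theta\in(0,1)$, $\delta\ge0$ and $v_0,\dots,v_l\in\mathbb R^n$. Put $D_i=\operatorname{dist}(0,\operatorname{aff}\{v_0,\dots,v_i\})$, and suppose that
$$\|v_{i+1}\|\le\theta D_i+\delta\qquad(0\le i<l).$$
The following statements hold with $C$ depending only on $\theta$ and $l$.

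(i) For every $a\in\mathbb R^{l+1}$, we have $D_l\|a\|_1\le C\big(\|\sum_ia_iv_i\|+\delta\|a\|_1\big)$.

(ii) Let $l\ge1$ and $\|a\|_1,\|b\|_1\le1$. If $\|\sum_ia_iv_i\|\le\delta$ and $\|\sum_ib_iv_i\|\le\delta$, then $|a_0b_1-a_1b_0|\,\|v_0\|\le C\delta$.

*Proof.* (i) We may assume $D_l>2\delta/(1-\theta)$. Since $D_i$ is nonincreasing in $i$, we then have $\|v_{i+1}\|\le\theta'D_i$ with $\theta'=(1+\theta)/2$. Put $c_s=\|\sum_{i\le s}a_iv_i\|/D_s$. The definition of $D_s$ gives $|\sum_{i\le s}a_i|\le c_s$. For $s\ge1$ it follows that
$$c_{s-1}\le c_s+\theta'|a_s|,\qquad |a_s|\le c_s+c_{s-1}.$$
Hence $|a_s|$ and $c_{s-1}$ are both at most $2c_s/(1-\theta')$. Since $|a_0|=c_0$, downward induction gives $\|a\|_1\le Cc_l$.

(ii) Put $\omega_{is}=a_ib_s-a_sb_i$ and $\Omega_s=\|v_s\|\sum_{i<s}|\omega_{is}|$. For each $s$ we have $\sum_i|\omega_{is}|\le2$ and $\|\sum_i\omega_{is}v_i\|\le2\delta$. Antisymmetry of $\omega$ gives
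$$\Big\|\sum_{i<s}\omega_{is}v_i\Big\|\le2\delta+\sum_{i>s}\Omega_i. \tag{3.1}$$
Apply (i) to $v_0,\dots,v_{s-1}$ and use $\|v_s\|\le D_{s-1}+\delta$. This yields $\Omega_s\le C(\delta+\sum_{i>s}\Omega_i)$. By downward induction, $\Omega_s\le C\delta$ for all $s\ge1$. Now take $s=1$ in (3.1). ∎

From now on, put
$$p=m+d+1,\qquad \varepsilon_k=\max\{\|r^k\|,\|\bar r^{k-1}\|\},\qquad E_k=\sup_{i\ge k}\|x^i-x^*\|.$$

**Lemma 3.2.** Let Assumption 2.1 hold, $x^k\to x^*$, and $\operatorname{rank}J\le d\le m$. For all large $j$,
$$\varepsilon_{j+p+1}\le C\max_{j\le i\le j+d+1}\nu_i. \tag{3.2}$$
If $H$ maps a neighborhood of $x^*$ into a $d$-dimensional affine subspace, then $\varepsilon_{j+p}$ satisfies the same bound.

*Proof.* Let $\delta$ be the maximum in (3.2) multiplied by the constant in (2.1), and put $v_i=r^{j+m+1+i}$. For $0\le i\le d$, the window ending with $v_i$ contains $v_0,\dots,v_i$. Therefore
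$$\|\bar r^{j+m+1+i}\|\le D_i,\qquad\|v_{i+1}\|\le\gamma D_i+\delta .$$
By (2.1), each of $v_0,\dots,v_d$ lies within $\delta$ of the range of $J$. Their projections onto that range are linearly dependent, so some $a$ with $\|a\|_1=1$ satisfies $\|\sum_{i\le d}a_iv_i\|\le\delta$. Lemma 3.1(i) gives $D_d\le C\delta$, which proves (3.2).

In the affine case, all late iterates lie in the affine subspace, and their residuals lie in its direction space. The same argument then applies to $v_i=r^{j+m+i}$. ∎

Lemma 3.2 already gives superlinear convergence. To reach the sharp order, we also use Lemma 3.1(ii), which prevents two consecutive windows from both placing a large weight on their oldest point.

**Theorem 3.3.** Let Assumption 2.1 hold, $x^k\to x^*$, and $\operatorname{rank}J\le d$, where $1\le d\le m$.

(i) For all large $k$, we have $E_{k+m+d+2}\le CE_kE_{k+1}$. The R-order is at least $2^{1/(m+d+3/2)}$.

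(ii) If $H$ maps a neighborhood of $x^*$ into a $d$-dimensional affine subspace, the R-order is at least $2^{1/(m+d+1/2)}$.

(iii) If $d\ge2$ and $m\ge4$, there is $A>0$ such that
$$\|x^k-x^*\|\le C\exp\big(-A\,2^{k/(m+d+1)}\big).$$
In particular, the R-order is at least $2^{1/(m+d+1)}$.

*Proof.* (i) and (ii). By (2.2), $\nu_j\le CE_jE_{j+1}$. Lemma 3.2 gives $E_{k+N}\le CE_kE_{k+1}$, with $N=p+1$ in case (i) and $N=p$ in case (ii). For large $k$, the numbers $a_k=-\log(CE_k)$ are at least $1$ and satisfy $a_{k+N}\ge a_k+a_{k+1}$. For $\varrho=2^{1/(N-1/2)}$ we have $1+\varrho\ge2\sqrt\varrho=\varrho^N$. Induction gives $a_k\ge A\varrho^k$ for some $A>0$ and all large $k$.

(iii) Let $\eta\in(0,1)$ be small. The constants $C$ below do not depend on $\eta$, $A$ or $K$. Shift the index so that Lemmas 2.2 and 3.2 apply for all $j\ge0$ and $\varepsilon_k\le\eta/2$ for all $k\ge0$. Put $u_k=\exp(-A2^{k/p})$, with $A>0$ so small that $u_{3p}\ge1/2$. The sequence $u_k$ decreases, and convexity of $2^{k/p}$ gives
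$$u_{k+p}=u_k^2,\qquad u_iu_l\le u_k^2\ \text{ if }i+l\ge2k,\qquad u_{k+1}^3u_{k+5}\le u_{k+2}^4. \tag{3.3}$$
We prove by induction on $K$ that
$$\varepsilon_k\le\eta u_k\quad\text{and}\quad\varepsilon_{k-1}\varepsilon_k\le\eta^2u_k^2\qquad(1\le k\le K). \tag{3.4}$$
This holds for $K=3p$. Assume it for some $K\ge3p$. Together with (3.3), it implies
$$\varepsilon_i\varepsilon_l\le\eta^2u_k^2\qquad(1\le k-1\le i\le K,\ \ k\le l\le K). \tag{3.5}$$

*Step 1: one window.* For $1\le j\le K-m$, put
$$\pi_j=|\alpha_j^{j+m}|\,\|r^j\|\,\big(\|r^j\|+\|r^{j+1}\|\big).$$
As in the proof of (2.2),
$$|\alpha^{j+m}_{j+1}|\,\|r^{j+1}\|\le|\alpha^{j+m}_j|\,\|r^j\|+C\max_{j+2\le i\le j+m}\varepsilon_i .$$
Combining this with (2.2) and (3.5), we obtain
$$\nu_j\le\pi_j+C\eta^2u_{j+2}^2,\qquad \pi_j\le C\eta^2u_{j+1}^2,\qquad\nu_j\le C\eta^2u_{j+1}^2. \tag{3.6}$$

*Step 2: two consecutive windows.* Fix $j=K-p-1$. We claim that
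$$\nu_j\nu_{j+1}\le C\eta^4u_{j+2}^4. \tag{3.7}$$
By (3.6) and (3.3), it suffices to prove this bound for $\pi_j\pi_{j+1}$. Put $v_i=r^{j+i}$ for $0\le i\le4$, and $\theta=(1+\gamma)/2$. Using (2.1), (3.6) and $d\ge2$, we get
$$\|v_{i+1}\|\le\gamma D_i+C\nu_{j+i-m}\le\gamma D_i+C\eta^2u_{j+i+d+2}\le\gamma D_i+C\eta u_{j+i+4}\qquad(0\le i\le3). \tag{3.8}$$

Suppose first that $\|v_1\|>\theta\|v_0\|$. Then (3.8) with $i=0$ gives $\|v_1\|\le C\eta u_{j+4}$. Hence
$$\pi_{j+1}\le C\eta^2u_{j+4}u_{j+2}\le C\eta^2u_{j+3}^2 ,$$
and the claim follows from (3.6) and (3.3).

Otherwise $\|v_1\|\le\theta D_0$, so $v_0,\dots,v_4$ satisfy the hypothesis of Lemma 3.1 with $\delta=C\eta u_{j+5}$. For $0\le i\le4$, put
$$a_i=\alpha^{j+m}_{j+i}/M_\alpha,\qquad b_i=\alpha^{j+m+1}_{j+i}/M_\alpha,$$
where $b_0=0$. Since $m\ge4$, both $\|\bar r^{j+m}\|$ and $\|\bar r^{j+m+1}\|$ are at most $\varepsilon_{j+m+1}\le\eta u_{j+5}$. The residuals of index at least $j+5$ in these two windows satisfy the same bound. After enlarging $C$, Lemma 3.1(ii) therefore applies and gives
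$$|\alpha_j^{j+m}\alpha_{j+1}^{j+m+1}|\,\|v_0\|\le C\eta u_{j+5}.$$
Consequently,
$$\pi_j\pi_{j+1}\le C\eta u_{j+5}\,(\|v_0\|+\|v_1\|)\,\|v_1\|\,(\|v_1\|+\|v_2\|)\le C\eta^4u_{j+5}u_{j+1}^3 .$$
The last inequality in (3.3) proves (3.7).

*Step 3: closing the induction.* Lemma 3.2 gives
$$\varepsilon_K\le C\max_{j\le i\le K-m}\nu_i,\qquad\varepsilon_{K+1}\le C\max_{j+1\le l\le K-m}\nu_l .$$
By (3.6), $\varepsilon_{K+1}\le C\eta^2u_{j+2}^2=C\eta^2u_{K+1}$. Every product $\nu_i\nu_l$ in these ranges is at most $C\eta^4u_{j+2}^4$. For $(i,l)=(j,j+1)$ this is (3.7). For all other pairs, $i+l\ge2j+2$, and the bound follows from (3.6) and (3.3). Hence $\varepsilon_K\varepsilon_{K+1}\le C\eta^4u_{K+1}^2$. If $\eta$ is chosen with $C\eta\le1$, then (3.4) holds for $K+1$. ∎

**Remark 3.4.** The condition $d\le m$ cannot be dropped from Theorem 3.3. Lerman and Zhang [6, Theorem 4.1 and Lemma 4.3] give a contractive multiple of an orthogonal mapping of $\mathbb R^{m+1}$, and a starting point, for which Algorithm 1 reproduces the unaccelerated iteration. That run converges only linearly.

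## 4 Anderson-accelerated proximal gradient algorithm: the worst case

Fix $d\ge2$ and $\gamma\in(0,1)$. We work in $\mathbb R^{d+2}$ with orthonormal basis $e_0,\dots,e_{d+1}$.

The run we construct consists of cycles. A cycle visits points $y_0,\dots,y_{d+1}$ of size about $t$, and the last two residuals are exactly parallel. Algorithm 1 cancels these two residuals and moves to a point of size about $t^2$. It repeats this step for as long as the pair remains in memory, so it produces the same point $m$ times. Only then does the next cycle begin.

Prescribing an orbit with cancelling residuals and then fitting a mapping to it is also the approach of the divergence examples in [12]. Here the orbit accumulates at the solution, so we must in addition make it compatible with a smooth proximal gradient mapping to every order.

### 4.1 The linear model

Choose distinct numbers $\mu_1,\dots,\mu_{d-1},c\in(0,\gamma/2)$ and a small $\sigma>0$. Put $\tau=1/(1+\sigma^2)$ and define
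$$\bar\rho_j=\sum_{i=j}^{d-1}\sigma^ie_i\quad(0\le j<d),\qquad \rho_0=\bar\rho_0,\qquad\rho_j=\mu_j\bar\rho_{j-1}+(1-\mu_j)\bar\rho_j\quad(1\le j<d),$$
$$\rho_d=\sigma^de_d,\qquad\rho_{d+1}=c\rho_d,\qquad\bar\rho_d=(1-\tau)\bar\rho_{d-1}+\tau\rho_d .$$
For $j<d$ we have
$$\operatorname{aff}\{\rho_0,\dots,\rho_j\}=\bar\rho_j+\operatorname{span}\{e_0,\dots,e_{j-1}\}.$$
Hence $\bar\rho_j$ is the point of least norm in this affine hull. The same holds for $j=d$, by minimizing along the line through $\bar\rho_{d-1}$ and $\rho_d$.

Define a linear mapping $J$ by
$$J\bar\rho_j=\rho_{j+1}\quad(0\le j\le d),\qquad Je_{d+1}=0 .$$
Its range is $T=\operatorname{span}\{\rho_1,\dots,\rho_d\}$, which has dimension $d$. Put $N=T^\perp$; the subscripts $T$ and $N$ denote orthogonal components. Direct calculation gives
$$Je_{d-1}=\sigma e_d,\qquad Je_d=\lambda e_d,\qquad\text{where }\lambda=1-(1-c)/\tau .$$
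For $j\le d-2$,
$$Je_j=\sigma^{-j}(\rho_{j+1}-\rho_{j+2})=\mu_{j+1}e_j+O(\sigma),$$
with the remainder in the span of the later basis vectors. Thus $J$ is triangular and tends to $\operatorname{diag}(\mu_1,\dots,\mu_{d-1},0,c,0)$ as $\sigma\to0$.

For small $\sigma$, the nonzero eigenvalues of $J$ are simple and positive. Let $\Lambda$ be their diagonal matrix, and let $X:\mathbb R^d\to T$ have the corresponding unit eigenvectors as columns. With suitable signs, these tend to $e_0,\dots,e_{d-2},e_d$. Define $B$ on $T$ and $S$ on $T\oplus N$ by
$$B=\tfrac12XX^\top,\qquad S=\begin{pmatrix}B^{-1}J|_T&B^{-1}J|_N\\(B^{-1}J|_N)^\top&\frac\gamma2I\end{pmatrix}.$$
The matrix $S$ is symmetric, because $B^{-1}J|_T=2X^{-\top}\Lambda X^{-1}$. As $\sigma\to0$, we have $\|J|_N\|\to0$. The eigenvalues of $B$ tend to $1/2$, and those of $S$ tend to the numbers $2\mu_i$, $2c$ and $\gamma/2$. We fix $\sigma$ so small that
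$$0<\lambda<1,\qquad0\prec B\prec I,\qquad0\prec S\prec\gamma I .$$
By construction, $Jx=B(Sx)_T$.

Finally, put $\hat y_j=(J-I)^{-1}\rho_j$. The vectors $\hat y_0,\dots,\hat y_d$ are linearly independent, and $\hat y_{d+1}=c\hat y_d$.

### 4.2 A class of convex problems

Call $(\Phi,\psi)$ *admissible* if $\Phi:\mathbb R^{d+2}\to\mathbb R$ and $\psi:T\to N$ are $\mathcal C^\infty$ near $0$, with
$$\Phi(x)=\tfrac12x^\top Sx+O(\|x\|^3),\qquad\psi(w)=O(\|w\|^2).$$
For such a pair, define
$$f(x)=\tfrac12\|x\|^2-\Phi(x),\qquad g(x)=\tfrac12\langle x_T,(B^{-1}-I)x_T\rangle+\kappa\|x_N-\psi(x_T)\|. \tag{4.1}$$

We cut off $\psi$ and the nonquadratic part of $\Phi$ outside a small ball. Then $\nabla^2\psi$ is bounded, and all eigenvalues of $\nabla^2\Phi$ lie in a compact subinterval of $(0,\gamma)$. Thus $f$ is strongly convex with $L_f<1$. Writing the last term of $g$ as $\max_{\|\zeta\|\le\kappa}\langle\zeta,x_N-\psi(x_T)\rangle$ shows that $g$ is convex for small $\kappa>0$. Fix such a $\kappa$.

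On the graph $\mathcal M=\{(w,\psi(w)):w\in T\}$, the function $g$ is smooth and
$$\partial g(w,\psi(w))=\big\{\big((B^{-1}-I)w-\nabla\psi(w)^\top\zeta,\ \zeta\big):\zeta\in N,\ \|\zeta\|\le\kappa\big\}.$$
Hence $\mathcal M$ is a $\mathcal C^\infty$ active manifold of dimension $d$. The point $x^*=0$ is the minimizer of $F=f+g$, and it is non-degenerate.

With $\beta=1$, the mapping (1.2) is $H=\operatorname{prox}_g\circ\nabla\Phi$, which is globally $\gamma$-Lipschitz. For small $x$, the equation
$$w=B\big[\nabla_T\Phi(x)+\nabla\psi(w)^\top\big(\nabla_N\Phi(x)-\psi(w)\big)\big] \tag{4.2}$$
has a unique small solution $w$ by the implicit function theorem. The point $(w,\psi(w))$ satisfies the optimality condition of the proximal subproblem, with $\zeta=\nabla_N\Phi(x)-\psi(w)$. Therefore $H(x)=(w,\psi(w))$. In particular, $\nabla H(0)=J$, and near $0$ the mapping $H$ depends neither on $\kappa$ nor on the cutoffs.

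**Lemma 4.1.** Let $q\ge2$ and $b_0,\dots,b_d\in\mathbb R^{d+2}$. One can add homogeneous polynomials of degrees $q+1$ and $q$ to $\Phi$ and $\psi$, respectively, so that $H(x)$ changes by $\Pi(x)+O(\|x\|^{q+1})$. Here $\Pi$ is homogeneous of degree $q$ and satisfies $\Pi(\hat y_j)=b_j$ for $0\le j\le d$.

*Proof.* Denote the added terms by $\Phi_{q+1}$ and $\psi_q$. The derivative of the right side of (4.2) with respect to $w$ is $O(\|x\|+\|w\|)$, and $w=Jx+O(\|x\|^2)$. Hence $H$ changes in the stated form, with
$$\Pi(x)_N=\psi_q(Jx),\qquad\Pi(x)_T=B\big[\nabla_T\Phi_{q+1}(x)+\nabla\psi_q(Jx)^\top(Sx)_N\big].$$
It remains to show that $\psi_q(J\hat y_j)$ and $\nabla\Phi_{q+1}(\hat y_j)$ can be prescribed freely.

We have $J\hat y_j=(J-I)^{-1}J\rho_j$, where
$$J\rho_0=\rho_1,\qquad J\rho_j=\mu_j\rho_j+(1-\mu_j)\rho_{j+1}\quad(1\le j<d),\qquad J\rho_d=\lambda\rho_d .$$
Thus $J\hat y_0,\dots,J\hat y_{d-1}$ form a basis of $T$. Since $d\ge2$, the vector $J\hat y_d$ is nonzero and parallel to none of them. In this basis it has two nonzero coordinates, say those with indices $i$ and $i'$. The monomials $w_0^q,\dots,w_{d-1}^q$ and $w_i^{q-1}w_{i'}$ then interpolate arbitrary values at the $d+1$ points.

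Next choose linear forms $\ell_j$ with $\ell_j(\hat y_i)=\delta_{ij}$ for $0\le i,j\le d$. For any vectors $a_0,\dots,a_d$, the polynomial
$$\sum_{j=0}^d\Big(\ell_j(x)^q\langle a_j,x\rangle-\frac q{q+1}\langle a_j,\hat y_j\rangle\ell_j(x)^{q+1}\Big)$$
has gradient $a_j$ at $\hat y_j$. ∎

### 4.3 Construction of the cycles

Lemma 4.1 gives no independent control at $\hat y_{d+1}=c\hat y_d$. We recover that control by perturbing the residuals.

Let $r=(r_0,\dots,r_d)$ be linearly independent vectors, and put $r_{d+1}=cr_d$. For $j\le d$, let $\alpha^j(r)$ be the weights of the point of least norm in $\operatorname{aff}\{r_0,\dots,r_j\}$. Define $s_0(r),\dots,s_{d+1}(r)$ by
$$s_{j+1}=\sum_{i\le j}\alpha_i^j(r)(s_i+r_i)\quad(0\le j\le d),\qquad s_{d+1}=cs_d. \tag{4.3}$$
The recursion determines these points up to a common translation, and the last equation fixes the translation. Each $s_j$ is smooth and homogeneous of degree one in $r$.

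At $\rho=(\rho_0,\dots,\rho_d)$ we have $s_j(\rho)=\hat y_j$. Indeed, $\hat y_i+\rho_i=J\hat y_i$ and $J(J-I)^{-1}\bar\rho_j=\hat y_{j+1}$.

For a perturbation $v=(v_0,\dots,v_d)$, a dot denotes the derivative along $r=\rho+\epsilon v$ at $\epsilon=0$.

**Lemma 4.2.** The linear mapping $Lv=v_d+(I-J)\dot s_d$ maps $\{v:v_0=0,\ v_d\perp\rho_0\}$ onto $\mathbb R^{d+2}$.

*Proof.* Write $\alpha^d(r)=((1-\tau(r))\vartheta(r),\tau(r))$, where the entries of $\vartheta$ sum to one. At $r=\rho$ we have $\tau(r)=\tau$ and $\vartheta=\alpha^{d-1}$. By (4.3),
$$(c-1)s_d=\tau(r)r_d+(1-\tau(r))\sum_{i<d}(\vartheta_i-\alpha_i^{d-1})(s_i+r_i).$$
Differentiate, apply $J-I$, and use $1-c-\tau=-\tau\lambda$. The result is
$$(1-c)Lv=\tau(J-\lambda I)v_d-(1-\lambda)\dot\tau\rho_d+J\xi,\qquad\xi=(1-\tau)\sum_{i<d}(\dot\vartheta_i-\dot\alpha_i^{d-1})\rho_i. \tag{4.4}$$
Modulo $T$, the right side equals $-\tau\lambda v_d$. Since $\langle\rho_0,\rho_1\rangle>0$, we have $\rho_0^\perp+T=\mathbb R^{d+2}$. It therefore suffices to show that the range of $L$ contains $T$.

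First take $v_d=\rho_d$ and all other $v_i=0$. The last residual stays orthogonal to the others, so $\xi=0$. Also $\tau(r)=1/(1+(1+\epsilon)^2\sigma^2)$, so $\dot\tau\ne0$. By (4.4), the range of $L$ contains $e_d$.

Next let $U=\operatorname{span}\{e_0,\dots,e_{d-2}\}$, with orthogonal projector $P_U$. For $a\in U$, take $v_d=0$ and $v_i=\langle a,\rho_i-\rho_0\rangle e_d$ for $i<d$. The Gram matrix of $r_0,\dots,r_{d-1}$ is unchanged to first order, so $\dot\alpha^{d-1}=0$. The vector $\bar r=\sum_i\alpha^d_i(r)r_i$ is orthogonal to the differences of the residuals. It is therefore orthogonal to $x+\epsilon\langle a,x\rangle e_d$ for every $x\in U$. This gives
$$(1-\tau(r))P_U\sum_{i<d}\vartheta_i\rho_i=P_U\bar r=-\epsilon\langle\bar r,e_d\rangle a .$$
Now $P_U\bar\rho_{d-1}=0$ and $\sum_i\dot\vartheta_i\rho_i\in U$, so differentiation yields $\xi=-\tau\sigma^da$. By (4.4), the range of $L$ contains $JU+\mathbb Re_d=T$. ∎

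Now consider $\mathcal C^\infty$ families of residuals, defined for $t$ near $0$, of the form
$$r_0(t)=t\rho_0+t^2e_{d+1},\qquad r_j(t)=t\rho_j+O(t^2)\quad(1\le j\le d),\qquad r_{d+1}(t)=cr_d(t).$$
We require
$$\langle r_{d+1}(t)-r_0(t^2),\,r_0(t^2)\rangle=0. \tag{4.5}$$
This condition is equivalent to
$$c\langle r_d(t),\rho_0\rangle=t^2\|\rho_0\|^2+t^6-ct^2\langle r_d(t),e_{d+1}\rangle .$$
We use it to define the component of $r_d$ along $\rho_0$, which is consistent with $\rho_d\perp\rho_0$. The *free data* are $r_1,\dots,r_{d-1}$ and the projection of $r_d$ onto $\rho_0^\perp$.

The function $s_j(r(t))=t\,s_j(r(t)/t)$ extends smoothly to $t=0$. Put
$$z(t)=\sum_{l\ge1}s_0\big(r(t^{2^l})\big),\qquad y_j(t)=z(t)+s_j(r(t)),\qquad h_j(t)=y_j(t)+r_j(t).$$
The series converges with all its derivatives near $0$. We have $y_j=t\hat y_j+O(t^2)$ and $h_j=tJ\hat y_j+O(t^2)$. Equation (4.3) gives
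$$y_{j+1}(t)=\sum_{i\le j}\alpha_i^j(r(t))h_i(t)\quad(0\le j\le d),\qquad\frac{h_{d+1}(t)-ch_d(t)}{1-c}=z(t)=y_0(t^2). \tag{4.6}$$

**Lemma 4.3.** There exist such a family, an admissible pair $(\Phi,\psi)$, and $t_0\in(0,1)$ with the following property. For $t_l=t_0^{2^l}$ and all large $l$,
$$H(y_j(t_l))=h_j(t_l)\qquad(0\le j\le d+1).$$

*Proof.* Put $\Delta_j(t)=h_j(t)-H(y_j(t))$. Start with the free data $t\rho_j$, a quadratic $\Phi$, and $\psi=0$. Then $\Delta_j=O(t^2)$.

Suppose that $\Delta_j=t^qb_j+O(t^{q+1})$ for all $j$, where $q\ge2$. Add $t^qv$ to the free data, with $v$ as in Lemma 4.2. The resulting changes are
$$t^qv+O(t^{q+2})\ \text{ in }r,\qquad t^q\dot s_j+O(t^{q+1})\ \text{ in }s_j,\qquad O(t^{2q})\ \text{ in }z.$$
All defects remain $O(t^q)$. The coefficient $b_d$ changes by $Lv$, and $b_{d+1}$ changes by $cLv$. Since $c\ne c^q$, Lemma 4.2 provides $v$ such that
$$b_{d+1}+cLv=c^q(b_d+Lv).$$
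The new coefficients thus satisfy $b_{d+1}=c^qb_d$. Apply Lemma 4.1 to the new $b_0,\dots,b_d$. By homogeneity, $\Pi(\hat y_{d+1})=c^qb_d=b_{d+1}$ as well. Hence all $d+2$ defects become $O(t^{q+1})$.

Stage $q$ leaves the Taylor coefficients fixed at earlier stages unchanged. The induction therefore determines formal power series for the free data, for $\Phi$ and for $\psi$. By Borel's theorem, every formal power series is the Taylor series of a $\mathcal C^\infty$ function [10]. For such functions, $\Delta_j(t)=O(t^q)$ for every $q$. We abbreviate this as $O(t^\infty)$.

It remains to remove the defects at the values $t_l$. The vectors $\hat y_0,\dots,\hat y_{d+1}$ are distinct and nonzero. So are their images under $J$, by the proof of Lemma 4.1. Choose $\delta>0$ and then $t_0$ small enough that the balls of radius $\delta t_l$ about the points $y_j(t_l)$ are pairwise disjoint, and likewise those in $T$ about the points $h_j(t_l)_T$. Let $\chi$ be a smooth cutoff supported in the unit ball and equal to one near $0$.

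For each $h=h_j(t_l)$, add to $\psi$ the function
$$w\mapsto\big(h_N-\psi(h_T)\big)\,\chi\Big(\frac{w-h_T}{\delta t_l}\Big).$$
Its amplitude is $O(t_l^\infty)$, and afterwards $h$ lies on the graph of $\psi$. Equation (4.2) with $x=y_j(t_l)$ and $w=h_T$ then holds up to an error $O(t_l^\infty)$. We cancel this error by adding to $\Phi$ the function
$$x\mapsto\langle a,x-y_j(t_l)\rangle\,\chi\Big(\frac{x-y_j(t_l)}{\delta t_l}\Big)$$
with a suitable $a\in T$ of size $O(t_l^\infty)$.

Every derivative of these corrections is $O(t_l^\infty)$. Their sums are therefore $\mathcal C^\infty$ and vanish to infinite order at $0$. The corrected pair is admissible, and (4.2) gives the assertion. ∎

### 4.4 The convergence rate

**Theorem 4.4.** Let $d\ge2$ and $\gamma\in(0,1)$. There is a problem $F=f+g$ on $\mathbb R^{d+2}$ with the following properties.

(i) The function $f$ is $\mathcal C^\infty$ and strongly convex with $L_f<1$, and $g$ is convex. The minimizer $x^*=0$ is non-degenerate and has a $\mathcal C^\infty$ active manifold of dimension $d$. The mapping (1.2) with $\beta=1$ is globally $\gamma$-Lipschitz.

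(ii) There are starting points arbitrarily close to $0$ such that, for every $m\ge d$, the iterates of Algorithm 1 do not depend on the minimizers chosen in Step 2. The minimizers of least norm satisfy Assumption 2.1(ii).

(iii) For each of these starting points there is $t\in(0,1)$ such that
$$C^{-1}t^{2^{l(k)}}\le\|x^k\|\le Ct^{2^{l(k)}},\qquad l(k)=\Big\lfloor\frac{k+m-1}{m+d+1}\Big\rfloor .$$
In particular, the R-order equals $2^{1/(m+d+1)}$.

*Proof.* Take (4.1) with the pair from Lemma 4.3. Statement (i) was proved in Section 4.2.

For small $t>0$, the vectors
$$r_0(t),\ r_1(t),\ \dots,\ r_d(t),\ r_0(t^2) \tag{4.7}$$
are linearly independent. Indeed, the first and last have the same span as $\rho_0$ and $e_{d+1}$, and $r_j(t)/t\to\rho_j$.

Let $t=t_l$ with $l$ large, and start at $x^0=y_0(t)$. We claim that the iterates are
$$y_0(t),\dots,y_{d+1}(t),\quad\underbrace{y_0(t^2),\dots,y_0(t^2)}_{m},\,y_1(t^2),\dots,y_{d+1}(t^2),\quad\underbrace{y_0(t^4),\dots,y_0(t^4)}_{m},\,\dots$$
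The first step gives $h_0(t)=y_1(t)$. Each later step is of one of three kinds, where $s$ denotes the parameter of the current cycle.

1. *The current point is $y_j(s)$ with $1\le j\le d$.* Since $j\le m$, the distinct points in the window are exactly $y_0(s),\dots,y_j(s)$. Their residuals are independent, so their total weights must be $\alpha^j(r(s))$. By (4.6), the next point is $y_{j+1}(s)$.

2. *The current point is $y_{d+1}(s)$ or one of the first $m-1$ copies of $y_0(s^2)$.* The window contains $y_d(s)$ and $y_{d+1}(s)$, so the least-squares value is zero. Every residual in the window is $cr_d(s)$ or one of the vectors (4.7) with $t=s$. By independence, the total weights must be $-c/(1-c)$ on $y_d(s)$, $1/(1-c)$ on $y_{d+1}(s)$, and zero on every other point. By (4.6), the next point is $y_0(s^2)$.

3. *The current point is the $m$th copy of $y_0(s^2)$.* The window consists of these $m$ copies and $y_{d+1}(s)$. By (4.5), the weight of $y_{d+1}(s)$ is zero. The next point is $h_0(s^2)=y_1(s^2)$.

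This proves the claim for every choice of minimizers. The total weights are uniformly bounded, because $\alpha^j(r(s))\to\alpha^j(\rho)$ as $s\to0$. The minimizer of least norm divides each total weight equally among the copies of a point, which proves (ii). Finally, $y_j(s)=s\hat y_j+O(s^2)$ with $\hat y_j\ne0$, which proves (iii). ∎

**Corollary 4.5.** Let $d\ge2$ and $m\ge\max\{d,4\}$. Consider all runs of Algorithm 1 in the identification setting with $\dim\mathcal M=d$ that satisfy Assumption 2.1 and converge to $x^*$. The smallest R-order among them is exactly $2^{1/(m+d+1)}$.

*Proof.* Combine Lemma 2.3, Theorem 3.3(iii) and Theorem 4.4. ∎

**Remark 4.6.** At the last index $k$ of a cycle with parameter $s$, the quantity $E_k$ is of size $s$, while $E_{k+1}$ and $E_{k+m+d+1}$ are both of size $s^2$. Hence the delay $m+d+2$ in Theorem 3.3(i) cannot be reduced for any $m\ge d\ge2$. By Theorem 3.3(ii), no proximal gradient example with an affine active manifold of dimension $d$ can be as slow as the one in Theorem 4.4.

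## 5 Conclusions

Besides making the iteration mapping smooth, active manifold identification bounds the rank of its Jacobian. With bounded weights and memory $m\ge d$, this improves the R-linear rate of [8] for PPA, PGA, PLA and PCD to a superlinear one. For $d\ge2$ and $m\ge\max\{d,4\}$, the best order that can be guaranteed for this class is $2^{1/(m+d+1)}$. Strong convexity, $\mathcal C^\infty$ smoothness and a small contraction constant do not raise it.

The exact order remains open for $d=1$ and for $(m,d)\in\{(2,2),(3,2),(3,3)\}$. For these three pairs, the worst-case number of iterations per doubling lies between $m+d+1$ and $m+d+3/2$. Our example uses special starting points and rank-deficient least-squares problems that are solved exactly. It makes no claim about typical starting points or about regularized and restarted variants.

## References

[1] D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 12:547–560, 1965.

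[2] W. Bian and X. Chen. Anderson acceleration for nonsmooth fixed point problems. *SIAM J. Numer. Anal.*, 60, 2022.

[3] W. Bian, X. Chen, and C. T. Kelley. Anderson acceleration for a class of nonsmooth fixed-point problems. *SIAM J. Sci. Comput.*, 43, 2021.

[4] M. Chupin, M.-S. Dupuy, G. Legendre, and É. Séré. Convergence analysis of adaptive DIIS algorithms with application to electronic ground state calculations. arXiv:2002.12850, 2021.

[5] C. Evans, S. Pollock, L. G. Rebholz, and M. Xiao. A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically). *SIAM J. Numer. Anal.*, 58, 2020.

[6] G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.

[7] A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.*, 13:702–725, 2002.

[8] K. Li, L. Bai, X. Wang, and H. Wang. Anderson acceleration in nonsmooth problems: local convergence via active manifold identification. arXiv:2410.09420, 2024.

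[9] V. V. Mai and M. Johansson. Anderson acceleration of proximal gradient methods. In *International Conference on Machine Learning*, 2020.

[10] R. Narasimhan. *Analysis on Real and Complex Manifolds*. North-Holland, 1968.

[11] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[12] T. Quartz, J. Liu, and H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735, 2026.

[13] T. Rohwedder and R. Schneider. An analysis for the DIIS acceleration method used in quantum chemistry calculations. *J. Math. Chem.*, 49, 2011.

[14] A. Toth and C. T. Kelley. Convergence analysis for Anderson acceleration. *SIAM J. Numer. Anal.*, 53:805–819, 2015.

[15] H. F. Walker and P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.*, 49:1715–1735, 2011.
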